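\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\begin{document}
\title{Matroid Congestion Games with Mixed Objectives Need Not Have Constant-Factor Approximate Pure Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a congestion game with mixed objectives, each player minimizes a convex combination of her total latency and her largest bottleneck cost. On matroids, a pure Nash equilibrium exists if every player cares about only one of the two. We show that combining them can destroy even approximate stability. For general non-decreasing cost functions and individual preferences, we construct games on partition matroids of rank at most $d$ without a $\beta$-approximate pure Nash equilibrium for $\beta=\Omega((\log d)^{1/16})$. In the same setting, deciding whether a $\beta$-approximate pure Nash equilibrium exists is {\sf NP}-hard for every constant $\beta\ge1$.
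\end{abstract}

\section{Introduction}

The users of a shared infrastructure suffer both from delays, which add up over the resources they use, and from low bandwidth, which is determined by the worst of these resources. Feldotto, Leder and Skopalik~\cite{FLS16} capture this in \emph{congestion games with mixed objectives}. Every resource has a latency cost and a bottleneck cost, and every player weighs the sum of the former against the maximum of the latter.

Matroid strategy spaces come close to making these games stable. A pure Nash equilibrium exists for any population of pure latency players and pure bottleneck players, although the two groups may rank the resources in unrelated ways. If a player combines both objectives, exact equilibria can disappear, but a $d$-approximate one remains, where $d$ is the largest rank~\cite{FLS16}. This guarantee comes from replacing a maximum of $d$ numbers by their sum, which looks wasteful. Since there are only two objectives, and each is harmless on its own, one might expect to lose only a constant. We ask whether the rank has to enter the guarantee at all.

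{\bf \noindent Our Contribution.}
We show that it does. For every $\beta\ge1$ we construct a matroid game of rank $2^{O(\beta^{16})}$ without a $\beta$-approximate pure Nash equilibrium. The matroids are very simple: a player picks one resource from each of several disjoint sets of size at most three. We then prove that, for every fixed $\beta$, deciding existence is {\sf NP}-hard for partition matroids whose rank is bounded in terms of $\beta$. Both results use cost functions with large jumps and three kinds of players, namely latency players, bottleneck players, and players who weigh both objectives equally.

{\bf \noindent Related Work.}
Rosenthal~\cite{RO73} proves that pure equilibria exist when costs are summed, and Harks et al.~\cite{HKM09} obtain even strong equilibria when only the bottleneck counts. Milchtaich~\cite{MI96} and Ackermann et al.~\cite{ARV09} establish existence for player-specific additive costs in singleton and matroid games, respectively.

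The closest work is that of Feldotto et al.~\cite{FLS16}. Besides the results above, they show that deciding the existence of an exact equilibrium in a matroid game is {\sf NP}-hard. They also rule out factors below $3$ for linear costs, in a game that is not a matroid game. The same authors~\cite{FLS17} study $L_p$ aggregation of a single cost function per resource. There the best factor grows with the size of the strategies in general, but matroid games have exact equilibria. Takazawa~\cite{TA24} extends the exact existence results to player-specific and set-functional costs. We are not aware of an earlier super-constant lower bound for matroid games with mixed objectives.

Christodoulou et al.~\cite{CG23} give super-constant lower bounds for weighted congestion games and turn non-existence into {\sf NP}-hardness in a black-box manner. We follow this plan, with a different reduction that stays within matroids. Our construction borrows three further ideas. As in~\cite{FLS16}, a player who already pays for one expensive bottleneck can use others for free. As in the work of Skopalik and V\"ocking~\cite{SV08}, geometrically separated costs make players pass on signals even in approximate equilibria. Finally, we use the lines of an affine plane as a superimposed code in the sense of Kautz and Singleton~\cite{KS64}.

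{\bf \noindent Preliminaries.}
A \emph{congestion game with mixed objectives} has finitely many players and a finite set $R$ of resources. Player $i$ has a strategy space $\Sigma_i\subseteq 2^R$ and a \emph{preference value} $\alpha_i\in[0,1]$. Resource $r$ has a latency function $\ell_r$ and a bottleneck function $e_r$, both non-negative and non-decreasing. In a state $S=(S_i)_i$, the \emph{congestion} $n_r$ is the number of players using $r$, and player $i$ pays
\[
c_i(S)=\alpha_i\sum_{r\in S_i}\ell_r(n_r)+(1-\alpha_i)\max_{r\in S_i}e_r(n_r).
\]
The state is a \emph{$\beta$-approximate pure Nash equilibrium} ($\beta$-PNE) if $c_i(S)\le\beta\, c_i(S_i',S_{-i})$ for all $i$ and all $S_i'\in\Sigma_i$. When $\alpha_i=1/2$, we double the cost of player $i$, so that she pays her total latency plus her largest bottleneck cost. This does not change the equilibria.

In a \emph{matroid game}, each $\Sigma_i$ is the set of bases of a matroid. The \emph{rank} of the game is the largest size of a strategy. We only need \emph{partition matroids}, in which a player has pairwise disjoint sets of resources, her \emph{parts}, and picks exactly one resource from each.

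\section{Existence of Approximate Pure Nash Equilibria}

The following theorem shows that the matroid property guarantees no constant approximation factor.

\begin{theorem}\label{main}
For every $\beta\ge1$ there is a matroid congestion game with mixed objectives of rank $2^{O(\beta^{16})}$ that has no $\beta$-PNE. Its strategy spaces are partition matroids with parts of size at most three, and its preference values lie in $\{0,\frac12,1\}$.
\end{theorem}

We first outline the game. It is built around resources called \emph{wires}, which are grouped into \emph{levels} and receive a supply of additional users. There are three groups of players.
\begin{itemize}
\item Singleton players form \emph{counters}, which transmit and count signals.
\item \emph{Sensors} make room for the supply by leaving wires, until only few wires are congested. In doing so, a sensor votes for the wires in her list and for their levels. She can vote only if her list still contains a congested wire. As a result, some congested wire or its level collects a large share of the votes.
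\item Two \emph{inhibitors} provide the supply. They keep most of it flowing, but cut off every level and every wire with a large share of the votes.
\end{itemize}
A wire without supply is not congested, which will be the contradiction.

For the rest of the paper, let $\lambda$ be the power of two with $\beta<\lambda\le2\beta$, and let \emph{equilibrium} mean $\beta$-PNE. In an equilibrium, no player with cost $c>0$ has a deviation of cost at most $c/\lambda$. Bottleneck functions that we do not specify are constantly $1$. All bottleneck functions will be positive and bounded.

\medskip
{\bf \noindent Counters.}
A \emph{relay to a resource $v$} consists of a new resource $m$ and a new player, the \emph{receiver}, who has preference value $0$ and chooses between $m$ and $v$. The latency of $m$ is constant, and
\[
e_m(1)=e_v(1)/\lambda,\qquad e_m(x)=\lambda\max_{x'}e_v(x')\quad\text{for }x\ge2.
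\]
Exactly one other player, the \emph{sender}, has access to $m$. The relay \emph{fires} if the sender uses $m$. In that case $v$ is better for the receiver by a factor of at least $\lambda$, and otherwise $m$ is. Hence, in an equilibrium, the receiver uses $v$ if and only if the relay fires.

A \emph{counter} with \emph{threshold} $\tau\ge1$ and $k$ outgoing relays is a resource $u$ with
\[
\ell_u(x)=\lambda^{2\min\{x-1,\,\theta_k\}},\qquad\text{where }\theta_i=k+\tau+i-2.
\]
The $i$-th relay has latency $\lambda^{2\theta_i-1}$. Its sender has preference value $1$ and chooses between $u$ and the resource of this relay. The \emph{input} of the counter is the number of users of $u$ other than these $k$ senders.

\begin{lemma}\label{counter}
In an equilibrium, the $i$-th relay of a counter with input $x$ fires if and only if $x\ge\tau+2(i-1)$. Conversely, if the relays fire according to this rule, then all $k$ senders play best responses.
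\end{lemma}

\begin{proof}
The latency of $u$ is at most $\lambda^{2\theta_i-2}$ up to congestion $\theta_i$, and at least $\lambda^{2\theta_i}$ beyond it. So the $i$-th sender satisfies the equilibrium condition exactly if she fires and $n_u\ge\theta_i$, or she does not fire and $n_u\le\theta_i$. In both cases she plays a best response.

As the $\theta_i$ increase strictly, the firing relays in an equilibrium are $1,\dots,a$ for some $a\ge 0$. Then $n_u=x+k-a$, and the conditions of all senders reduce to $n_u\ge\theta_a$ if $a>0$ and $n_u\le\theta_{a+1}$ if $a<k$. These are equivalent to $x\ge\tau+2(a-1)$ and $x<\tau+2a$, respectively.
\end{proof}

A \emph{gate} is a counter with one outgoing relay whose threshold equals the number of relays leading to it. Its relay fires if and only if all of these fire.

\medskip
{\bf \noindent Sensors.}
We fix the following parameters, all of which are powers of two:
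\begin{align*}
h&=16\lambda^2, & D_1&=2^{11}h^2, & p_1&=16D_1^2, & H&=p_1^2,\\
K&=2^{H+1}, & D_2&=2^{11}K^2, & p_2&=16D_2^2, & J&=p_2^2/H.
\end{align*}
Note that $4h\le H\le K\le J$. There are $H$ levels $1,\dots,H$, each consisting of $J$ wires. A \emph{list} is a set of wires obtained by choosing $h$ levels and then $2^j$ wires from each chosen level $j$. Every list has fewer than $K$ wires. Let $A$ be the number of lists, and let $M=HJA$.

Every wire $w$ is the destination of $A$ \emph{supply relays}, and $a_w$ denotes the number of them that fire. Every list $T$ has a counter called its \emph{ballot box}. We specify the senders of the supply relays and the outgoing relays of the ballot boxes at the end.

For every list $T$ there are $KA$ sensors, each with preference value $1/2$. Write $T=\{w_1,\dots,w_k\}$ in order of non-decreasing level. A sensor $\sigma$ with list $T$ has the parts $\{w_l,q_{\sigma,l}\}$ for $l=1,\dots,k$, where the $q_{\sigma,l}$ are new resources. She comes with the following equipment.
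\begin{itemize}
\item She has her own counter with threshold $1$ and $3k$ relays. Relay $3l-2$ leads to the ballot box of $T$, and relays $3l-1$ and $3l$ lead to $q_{\sigma,l}$. We denote the input of this counter by $z_\sigma$.
\item For each $l$ there is a relay of latency $\lambda$ to her counter. Its sender is called a \emph{guard} of $w_l$. The guard has preference value $1$ and chooses one of $q_{\sigma,l}$, $w_l$ and the resource of the relay.
\end{itemize}
The \emph{excess} $x_w$ of a wire $w$ is its congestion minus the number of sensors whose list contains $w$. If $v_w$ of these sensors do not use $w$ and $b_w$ guards use it, then
\begin{equation}\label{excess}
x_w=a_w-v_w+b_w.
\end{equation}
We call $w$ \emph{congested} if $x_w\ge1$. Let $W=\lambda^2K$. The latency of a wire of level $j$ is
\[
1\ \text{ if }x_w\le-1,\qquad \lambda^2\ \text{ if }x_w=0,\qquad W2^{-j}\ \text{ if }x_w\ge1.
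\]
This is non-decreasing because $2^j<K$. For $q=q_{\sigma,l}$ we set
\[
\ell_q(x)=\begin{cases}0&x=1,\\ \lambda^2&x\ge2,\end{cases}
\qquad
e_q(x)=\begin{cases}15\lambda W&x\le2,\\ \lambda(h+1)W&x\ge3.\end{cases}
\]
The relays to the resources $q_{\sigma,l}$ have the following purpose. A sensor who leaves many wires thereby blocks her own alternatives to the low levels, where latencies are large. The wires she has left can then never be expensive enough to justify the bottleneck cost $15\lambda W$, unless some wire in her list is congested.

\begin{lemma}\label{sensor}
The following statements hold in every equilibrium.
\begin{enumerate}
\item Every congested wire $w$ satisfies $v_w<a_w$. In particular, $a_w\ge1$.
\item If $z_\sigma>0$, then the list of $\sigma$ contains a congested wire.
\item No list consists of congested wires only.
\item The sum $Z=\sum_\sigma z_\sigma$ satisfies $\sum_{w\text{ not congested}}a_w\le Z\le3M$.
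\end{enumerate}
\end{lemma}

\begin{proof}
Consider a guard with wire $w$ and resource $q$. She pays $\lambda$ on her relay, at least $1$ on $w$, and $0$ or $\lambda^2$ on $q$. Comparing these costs gives three rules.
\begin{itemize}
\item[(G1)] She uses $q$ if and only if nobody else does.
\item[(G2)] If she uses $w$, then $x_w\le-1$, since otherwise she pays at least $\lambda^2$.
\item[(G3)] If she fires her relay, then $x_w\ge-1$, since otherwise she could pay $1$ on $w$.
\end{itemize}
Now consider a sensor $\sigma$. Exactly $z_\sigma$ of her guards fire. By Lemma~\ref{counter}, $q_{\sigma,l}$ carries a receiver if and only if $z_\sigma\ge6l-3$, and it carries two if and only if $z_\sigma\ge6l-1$. We obtain the following facts.
\begin{itemize}
\item[(S1)] At most $z_\sigma/3$ of her $q$-resources carry a receiver.
\item[(S2)] If $z_\sigma>0$, she uses a $q$-resource. Indeed, by (G1) at least $z_\sigma$ of these resources are used by her or by a receiver, and (S1) applies.
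\item[(S3)] If she uses $q_{\sigma,l}$, then $l>z_\sigma/6$. Otherwise she shares it with two receivers and pays at least $\lambda(h+1)W$, whereas using all her wires costs at most $hW+1$.
\end{itemize}
We turn to the four statements.
\begin{enumerate}
\item By (G2) we have $b_w=0$, so the claim follows from \eqref{excess}.

\item By (S2), $\sigma$ pays at least $15\lambda W$. Suppose that her list contains no congested wire, and let her deviate to all her wires. Each of them then has latency at most $\lambda^2$, except for the wires $w_l$ that she newly enters and that had excess $0$.

For such a wire, she was using $q_{\sigma,l}$, so her $l$-th guard fires by (G1) and (G2). Hence there are at most $z_\sigma$ exceptional wires. If $w_l$ is one of them and has level $j$, then $l\le2+4+\dots+2^j<2^{j+1}$. By (S3), its latency is
\[
W2^{-j}<2W/l<12W/z_\sigma.
\]
The deviation therefore costs at most $12W+(K-1)\lambda^2+1\le13W$, a contradiction.

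\item Suppose that all wires of $T$ are congested. By the first statement, $\sum_{w\in T}v_w<KA$. So some sensor $\sigma$ with list $T$ uses all her wires and pays at least $hW$. By (S2) and (S1), none of her $q$-resources carries a receiver. Moving to all of them costs at most $K\lambda^2+15\lambda W\le16\lambda W=hW/\lambda$, a contradiction.

\item Let $g_w$ be the number of guards of $w$ that fire, so that $Z=\sum_wg_w$. Let $\rho_w$ be the number of $q$-resources that form a part with $w$ and carry a receiver. By (G1), $v_w\le g_w+b_w\le v_w+\rho_w$. Together with \eqref{excess} this gives
\[
a_w-x_w\le g_w\le a_w-x_w+\rho_w.
\]
The left inequality yields the lower bound on $Z$. If $g_w>0$, then $x_w\ge-1$ by (G3). Hence $g_w\le A+1+\rho_w\le2A+\rho_w$ for every wire. Summing up and using (S1), we get $Z\le2M+Z/3$.\qedhere
\end{enumerate}
\end{proof}

{\bf \noindent Inhibitors.}
Let $D\ge2\lambda^2$ be a power of two, let $p=16D^2$, and let $U$ and $\tau\ge6DpU$ be positive integers. An inhibitor with these parameters has $p^2$ \emph{targets}, which we identify with the points of the affine plane $\mathbb F_p^2$. Fix $D$ parallel classes, and call their $Dp$ members \emph{lines}. Each target lies on $D$ lines, and two targets share at most one line. Number the points of each line from $1$ to $p$.

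For every line $L$ and every $i\in\{1,\dots,U\}$ there is a \emph{line player} $(L,i)$ with preference value $1/2$. She has one part for each point of $L$. If $y$ is the $k$-th point, this part is
\[
\{r_{L,i,y},\ q_{L,i,y},\ s_{i,k}\}.
\]
Thus $s_{i,k}$ is shared by all line players with index $i$. Let $V=\lambda^2p$ and $t=2\lambda V$. The $r$-resources have constant latency $V$, and the $s$-resources have latency $0$. Each $q$-resource is a counter with threshold $1$ and one relay, so its latency is at most $\lambda^2$. The bottleneck costs are
\begin{align*}
e_r(x)&=1\ \text{ for }x=1, & e_r(x)&=2\lambda^2t\ \text{ otherwise},\\
e_q(x)&=t\ \text{ for }x\le2, & e_q(x)&=2\lambda^2t\ \text{ otherwise},\\
e_s(x)&=1\ \text{ for }x\le D^2, & e_s(x)&=2\lambda t\ \text{ otherwise}.
\end{align*}
For each $y$ and $i$, the relays of the $D$ counters $q_{L,i,y}$ with $y\in L$ lead to a common gate. The relay of this gate is the $i$-th \emph{output} of $y$.

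Finally, each target $y$ has an \emph{alarm}, which is a counter with threshold $\tau$. For every line $L$ through $y$, every $i$ and every $y'\in L\setminus\{y\}$, the alarm has one relay to $r_{L,i,y'}$ and two relays to $q_{L,i,y'}$. These are fewer than $3DpU\le\tau/2$ relays. By Lemma~\ref{counter}, none of them fires if the input is below $\tau$, and all of them fire if it is at least $2\tau$.

\begin{lemma}\label{inhibitor}
Consider an equilibrium in which at most $D$ alarms of an inhibitor have input at least $\tau$.
\begin{enumerate}
\item At least three quarters of the $p^2U$ outputs fire.
\item If the alarm of $y$ has input at least $2\tau$, then no output of $y$ fires.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a target \emph{active} if its alarm has input at least $\tau$, and call a line \emph{quiet} if it contains no active target. At most $D^2$ lines are not quiet.

There are no receivers on the resources of a player of a quiet line. By using all her $q$-resources she would pay at most $p\lambda^2+t\le2t$, so her cost is below $2\lambda t$. It follows that she uses fewer than $2\lambda t/V=4\lambda^2$ of her $r$-resources, and no $s$-resource of congestion above $D^2$. But any $s$-resource of congestion above $D^2$ would have a user from a quiet line. Hence all $s$-resources have congestion at most $D^2$.

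\begin{enumerate}
\item Fix $i$ and count the pairs $(L,y)$ with $y\in L$ for which $(L,i)$ does not use $q_{L,i,y}$. At most $D^2p$ pairs have a line that is not quiet. For at most $D^2p$ pairs the player uses an $s$-resource. For at most $4\lambda^2Dp$ pairs the line is quiet and the player uses an $r$-resource. The total is at most $4D^2p=p^2/4$. If a target occurs in none of these pairs, its $i$-th output fires.

\item Each of the at most $D-1$ other active targets lies on at most one line through $y$. So there is a line $L$ on which $y$ is the only active target. Consider any player $(L,i)$. Using all her $s$-resources would cost at most $2\lambda t$, so her cost is below $2\lambda^2t$.

For every $y'\in L\setminus\{y\}$ there is one receiver on $r_{L,i,y'}$ and there are two on $q_{L,i,y'}$. She therefore uses the $s$-resource in each of these parts, at bottleneck cost $1$. The resources $r_{L,i,y}$ and $q_{L,i,y}$ carry no receivers. By keeping her other choices and using $r_{L,i,y}$, she would pay $V+1\le t/\lambda$. Hence she does not use $q_{L,i,y}$, which would cost at least $t$. This counter has input $0$, and so the $i$-th output of $y$ does not fire.\qedhere
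\end{enumerate}
\end{proof}

It remains to connect the components.

\begin{proof}[Proof of Theorem~\ref{main}]
We use two inhibitors. The first has the parameters $D_1$, $p_1$ and $U_1=JA$, and its $p_1^2=H$ targets are the levels. The second has the parameters $D_2$, $p_2$ and $U_2=A$, and its $p_2^2=HJ$ targets are the wires. Each has $M$ outputs. With $\mu_1=h$ and $\mu_2=K$, the thresholds of their alarms are the integers
\[
\tau_\nu=\frac{4M}{D_\nu}=\frac{M}{512\mu_\nu^2}\qquad(\nu=1,2).
\]
They are admissible because $6D_\nu p_\nu U_\nu=6D_\nu M/p_\nu\le\tau_\nu$.

Each supply relay of a wire $w$ is the relay of a new gate. Two relays lead to this gate: an output of the level of $w$ in the first inhibitor, and an output of $w$ in the second. Every output is used exactly once.

The ballot box of a list $T$ has threshold $1$ and $3M$ relays, which lead to alarms. Their destinations follow a pattern of period $2h|T|$. In one period, the alarm of each of the $h$ levels of $T$ occurs $|T|$ times, and the alarm of each wire of $T$ occurs $h$ times.

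This completes the game. Its parts and preference values are as claimed. Its rank is $p_2=2^{4H+30}$, where $H=2^{84}\lambda^{16}=O(\beta^{16})$.

Assume that the game has an equilibrium. Let $f_T$ be the number of firing relays of the ballot box of $T$, and let $F=\sum_Tf_T$. By Lemma~\ref{counter}, a sensor $\sigma$ contributes $\lceil z_\sigma/6\rceil$ to the input of her ballot box. This input is thus at most $Z\le3M$, and $f_T$ is half of it, rounded up. We obtain
\begin{equation}\label{votes}
Z/12\le F\le Z\le3M.
\end{equation}
The inputs of all alarms add up to $F$. So at most $3M/\tau_\nu<D_\nu$ alarms of inhibitor $\nu$ have input at least $\tau_\nu$, and Lemma~\ref{inhibitor} applies to both inhibitors. In each of them at most $M/4$ outputs do not fire. Hence $\sum_wa_w\ge M/2$.

Let $P_1$ be the set of levels $j$ with at least $2^j$ congested wires, and let $P_2$ be the set of congested wires in the other levels. Lemma~\ref{sensor}(3) gives $|P_1|<h=\mu_1$, and by definition $|P_2|<K=\mu_2$. In particular, at most $(h-1)J+K\le HJ/4$ wires are congested, and they account for at most $M/4$ supply relays. Lemma~\ref{sensor}(4) and \eqref{votes} now yield $Z\ge M/4$ and $F\ge M/48$.

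Say that a list \emph{involves} its wires and their levels. By Lemma~\ref{sensor}(2), every list with $f_T>0$ involves an element of $P_1\cup P_2$. So for some $\nu\in\{1,2\}$, the lists involving an element of $P_\nu$ contribute at least $M/96$ to $F$. For some $y\in P_\nu$, the lists involving $y$ then contribute at least $M/(96\mu_\nu)$. Counting complete periods only, the ballot box of each such list $T$ has at least $f_T/(2\mu_\nu)-K$ firing relays to the alarm of $y$. There are $A$ lists, and $M=p_2^2A\ge768K^3A$. Hence the input of this alarm is at least
\[
\frac{M}{192\mu_\nu^2}-KA\ \ge\ \frac{M}{192\mu_\nu^2}-\frac{M}{768\mu_\nu^2}\ =\ 2\tau_\nu .
\]
By Lemma~\ref{inhibitor}(2), no output of $y$ fires. Now $y$ is either a congested wire $w$ or a level containing a congested wire $w$. In both cases $a_w=0$, which contradicts Lemma~\ref{sensor}(1).
\end{proof}

Solving for $\beta$ in terms of the rank gives the following bound.

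\begin{corollary}
There is a constant $c>0$ such that, for all sufficiently large $d$, some matroid congestion game with mixed objectives of rank at most $d$ has no $c(\log d)^{1/16}$-approximate pure Nash equilibrium.
\end{corollary}

\section{Complexity}

We now show that the games with an approximate equilibrium are hard to recognize. The idea is to turn a game without equilibrium into a gadget that tolerates either no additional players or many of them, but no number in between.

\begin{theorem}\label{hard}
For every fixed $\beta\ge1$, it is {\sf NP}-hard to decide whether a matroid congestion game with mixed objectives has a $\beta$-PNE. This holds for partition matroids of rank $2^{O(\beta^{16})}$ and preference values in $\{0,\frac12,1\}$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the game of Theorem~\ref{main}, with $n$ players and resource set $R$. For $o\in\{0,\dots,2n\}^R$, let $\Gamma(o)$ arise from $\Gamma$ by replacing each of the two cost functions $f$ of every resource $r$ by
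\[
x\mapsto f\bigl(\min\{n,\max\{1,x+o_r-n\}\}\bigr).
\]
If all entries of $o$ are $0$, or all are $2n$, then the cost functions are constant on $\{1,\dots,n\}$ and $\Gamma(o)$ has an equilibrium. If all entries are $n$, then $\Gamma(o)=\Gamma$ has none. Choose a sequence $o^0,o^1,\dots$ that runs from $(0,\dots,0)$ through $(n,\dots,n)$ to $(2n,\dots,2n)$ and increases one entry by one in each step. There are an index $a$ and an integer $k\ge2$ such that $\Gamma(o^a)$ and $\Gamma(o^{a+k})$ have equilibria, while the games strictly between them do not.

The gadget consists of a copy of $\Gamma(o^a)$, with the above formula used for all $x\ge1$, and a new counter with threshold $1$ and $k$ relays. The $i$-th relay leads to the resource on which $o^{a+i}$ and $o^{a+i-1}$ differ. This is possible because all bottleneck functions are positive and bounded. If exactly the first $i$ receivers use their destinations, the players of the copy face the game $\Gamma(o^{a+i})$. Let $\kappa=2k-1\ge3$. By Lemma~\ref{counter}, for a given input $x$ of the new counter, the players of the gadget can all satisfy their equilibrium conditions if and only if $x=0$ or $x\ge\kappa$. The gadget and $\kappa$ depend only on $\beta$.

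We reduce from exact cover by $\kappa$-element sets. This problem is {\sf NP}-hard for $\kappa=3$~\cite{GJ79}. For larger $\kappa$, take an instance of triples on $3m$ elements, add $m$ disjoint blocks of $\kappa-3$ new elements, and use all unions of a triple and a block.

Given an instance in which every element lies in some set, we create one gadget for each set. For each element we add a player with preference value $0$, who chooses the new counter of one of the sets containing her element. These counters have bottleneck cost $1$, so she is indifferent between her strategies. Each of them is available to exactly $\kappa$ element players. Hence an equilibrium exists if and only if the elements can be assigned to sets so that each set receives none or all of its elements. Such an assignment is an exact cover.
\end{proof}

\section{Conclusions}

Matroid strategy spaces guarantee exact equilibria for latency players together with bottleneck players. With general cost functions, they guarantee no constant approximation once players combine the two objectives. We have not determined how fast the best factor grows with the rank, and we did not try to optimize the exponent $1/16$. Our games are also very large and use steep cost functions. Finally, the relays rely on two players who evaluate the same resource by different costs. It would be interesting to know whether a constant factor can be guaranteed in matroid games in which all players have the same preference value.

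\begin{thebibliography}{11}

\bibitem{ARV09}
Ackermann, H., R\"oglin, H., V\"ocking, B.: Pure Nash equilibria in player-specific and weighted congestion games. Theoretical Computer Science 410(17), 1552--1563 (2009)

\bibitem{CG23}
Christodoulou, G., Gairing, M., Giannakopoulos, Y., Po\c{c}as, D., Waldmann, C.: Existence and complexity of approximate equilibria in weighted congestion games. Mathematics of Operations Research, doi:10.1287/moor.2022.1272. arXiv:2002.07466

\bibitem{FLS16}
Feldotto, M., Leder, L., Skopalik, A.: Congestion games with mixed objectives. In: COCOA 2016, pp. 655--669. arXiv:1607.05143. Journal version in Journal of Combinatorial Optimization 36(4) (2018)

\bibitem{FLS17}
Feldotto, M., Leder, L., Skopalik, A.: Congestion games with complementarities. In: CIAC 2017. arXiv:1701.07304

\bibitem{GJ79}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W. H. Freeman (1979)

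\bibitem{HKM09}
Harks, T., Klimm, M., M\"ohring, R.H.: Strong Nash equilibria in games with the lexicographical improvement property. In: WINE 2009, pp. 463--470

\bibitem{KS64}
Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Transactions on Information Theory 10(4), 363--377 (1964)

\bibitem{MI96}
Milchtaich, I.: Congestion games with player-specific payoff functions. Games and Economic Behavior 13(1), 111--124 (1996)

\bibitem{RO73}
Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. International Journal of Game Theory 2(1), 65--67 (1973)

\bibitem{SV08}
Skopalik, A., V\"ocking, B.: Inapproximability of pure Nash equilibria. In: STOC 2008, pp. 355--364

\bibitem{TA24}
Takazawa, K.: Pure Nash equilibria in weighted congestion games with complementarities and beyond. arXiv:2401.03861. Extended abstract in AAMAS 2024

\end{thebibliography}
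\end{document}
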